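\documentclass[aps,prl,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{A sharp threshold for inferring the topology and rates of Markovian systems\\ from coarse-grained observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\parskip 1mm

\begin{abstract}
A recording of a molecular system usually reveals only which of a few clusters of microstates is occupied. Since different networks can produce the same recording, the transition topology is commonly assumed before the rates are inferred. Here we prove that for typical networks the topology can be inferred as well. Consider a large random network with generic rates, divided into two or more clusters of any fixed proportions. Below an explicit edge density $p_c$, and down to nearly logarithmic degrees, the true system is the unique model of the coarse-grained trajectory with the fewest transitions, among models of every size and topology. Above $p_c$, the rates cannot be inferred even when the topology is given. For two clusters, or clusters of equal size, $p_c$ is the density at which the number of rates reaches the number of sufficient statistics of Wu and Jia. For other partitionings it can be strictly smaller. We also give a local criterion for individual networks, including networks of bounded degree.
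\end{abstract}

\maketitle

\emph{Introduction} --- Ion channels, enzymes, and receptors are commonly described by Markov chains whose microstates cannot be told apart in experiments. A patch-clamp recording, for example, shows whether a channel is open or closed, but not which open or closed conformation it occupies \cite{sakmann}. Two questions then arise. (i) If the transition topology is known, does a long coarse-grained trajectory determine the rates? (ii) Does it also determine the topology? Both matter for thermodynamics, because without the microscopic network one generally obtains only lower bounds on entropy production \cite{skinner,seifert}.

For the first question, Fredkin and Rice \cite{fredkin} bounded the number of rates that can be inferred, and Refs.~\cite{deng,xiang} recovered the rates for particular topologies. Wu and Jia \cite{wujia} constructed sufficient statistics for an arbitrary partitioning. They observed that there must be at least as many statistics as rates, and proved recovery for the ladder model and for some cyclic and linear models. They left open when this count is sufficient.

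For the second question, the general results are negative. Systems related by a block-diagonal similarity have the same observations \cite{kienker,ito}, so different topologies can fit the same data \cite{siekmann}. Canonical forms describe the equivalent models and guide the search for the simplest one \cite{bruno,flomenbom}, but the simplest one need not be unique. Positive results on topology use observations that single out individual transitions or vertices \cite{maier,blasten}. Wu and Jia assumed the topology and named its inference as a further problem.

In this study, we answer both questions for typical networks in which no microstate is observed individually, and we find that they have the same sharp threshold. Below it, the trajectory identifies the number of microstates, the topology, and all rates, as those of its sparsest model. Above it, even the first question has a negative answer.

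\emph{Model} --- A \emph{system} is an irreducible continuous-time Markov chain on $V=\{1,\cdots,N\}$ with generator $Q=(q_{xy})$, together with a partitioning of $V$ into $n\ge2$ nonempty clusters $A_1,\cdots,A_n$. Its transition diagram is $G=(V,E)$, where $E=\{(x,y):q_{xy}>0\}$. We assume that the transitions of the true system come in pairs. Thus $G$ is a connected undirected graph, and $|E|$ counts each edge twice. An edge is \emph{visible} if it joins different clusters and \emph{hidden} otherwise. An ordered pair of distinct nonadjacent microstates is called a \emph{gap}.

Let $\pi$ be the steady-state distribution, $\one$ the column of ones, and $\Pi_i$ the diagonal projection onto $A_i$. An infinitely long coarse-grained trajectory provides the probabilities
\begin{equation}
\pi\,\Pi_{i_0}e^{Qt_1}\Pi_{i_1}\cdots e^{Qt_r}\Pi_{i_r}\one .
\end{equation}
Two systems are \emph{equivalent} if these probabilities agree. By Taylor expansion, this means that they have the same \emph{moments} $\pi\omega\one$, where $\omega$ ranges over all words in $Q,\Pi_1,\cdots,\Pi_n$. The number of sufficient statistics in Ref.~\cite{wujia} is
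\begin{equation}
S=\sum_{i\ne j}|A_i||A_j|,
\end{equation}
and recovery of all rates requires $|E|\le S$.

We call $Q$ \emph{generic} if its $|E|$ rates are algebraically independent over $\QQ$. This excludes a set of rates of Lebesgue measure zero. We call the partitioned diagram $G$ \emph{recoverable} if every generic $Q$ on $G$ has the following property: any equivalent system with at most $|E|$ transitions is obtained from $Q$ by relabeling microstates within clusters.

The competing system may have any number of microstates, any topology, and one-way transitions, and it is not assumed to be generic. Some limit on its complexity is unavoidable, since a microstate can always be split into two copies. Recoverability can also fail. For example, the chains closed--closed--open and closed--open--closed can be equivalent, and both have four transitions \cite{kienker,bruno}.

\emph{Topology and parameter inference} --- Fix $n\ge2$ and let $N\to\infty$ with $|A_i|/N\to a_i>0$. Writing $a_I=\sum_{i\in I}a_i$, we set
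\begin{equation}\label{rho}
p_c=1-\rho,\qquad
\rho=\max_{\emptyset\ne I\subseteq\{1,\cdots,n\}}
\frac{\sum_{i\in I}a_i^2}{a_I(2-a_I)} .
\end{equation}
Note that $0<\rho\le\max_ia_i<1$. Our main result is the following.

\textbf{Theorem 1.} \emph{Join each pair of microstates independently with probability $p=p(N)$.}

\emph{(i) If $Np/\log N\to\infty$ and $\limsup p<p_c$, then $G$ is recoverable with probability tending to one.}

\emph{(ii) If $\liminf p>p_c$, then with probability tending to one, every generic system on $G$ is equivalent to a continuum of other systems on $G$.}

Equation \eqref{rho} has a simple meaning. A similarity acting on the clusters in $I$ has about $N^2\sum_{i\in I}a_i^2$ parameters. To keep the topology, it must preserve about $(1-p)a_I(2-a_I)N^2$ zeros of $Q$. Part (ii) describes the case of too few zeros. Part (i) says that when there are enough zeros for every $I$, no other obstruction exists, even from distant solutions or other topologies.

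For two clusters, we have $a_1^2+a_2^2-a_1/(2-a_1)=2a_2^3/(2-a_1)>0$. For $n$ equal clusters, the ratio in Eq.~\eqref{rho} is $1/(2n-|I|)$. In both cases the maximum is attained at the full index set, and hence
\begin{equation}
p_c=1-\sum_ia_i^2=\lim S/N^2 .
\end{equation}
Since $|E|\sim pN^2$, the necessary condition $|E|\le S$ for inferring the rates is then asymptotically sufficient for inferring both the rates and the topology. In particular, a balanced binary signal identifies almost every network of any fixed density between $0$ and $1/2$. For other partitionings the count $|E|\le S$ can be insufficient. If $(a_1,a_2,a_3)=(0.9,0.05,0.05)$, then $p_c=2/11<0.185=\lim S/N^2$.

\emph{Rigidity criterion} --- To prove part (i), we replace the search over competing topologies by a condition on $G$ alone. Let $\V_G$ be the space of complex $N\times N$ matrices that vanish at all gaps. Let $\g$ be the space of matrices that are block diagonal with respect to the clusters. For $1\le i,j\le n$, let $\R_{ij}$ be the cone of matrices $Y$ satisfying two sets of equations:

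(i) $Y_{xy}=0$ at every gap outside $A_i\times A_j$;

(ii) every $2\times2$ minor of $Y$ whose four positions are gaps in $A_i\times A_j$ is zero.

This cone contains $Y+M$ whenever $Y\in\V_G$ and $M$ is a matrix of rank at most one supported in $A_i\times A_j$. We call $G$ \emph{rigid} if for each $(i,j)$ there is some $Q\in\V_G$, not necessarily a generator, such that
\begin{equation}\label{rigid}
X\in\g,\;\;[X,Q]\in\R_{ij}\quad\Longrightarrow\quad X\text{ is diagonal}.
\end{equation}
Here $[X,Q]=XQ-QX$. The diagonal of $X$ does not affect $[X,Q]$ at gaps, so we may take it to be zero when checking Eq.~\eqref{rigid}.

\textbf{Theorem 2.} \emph{Every rigid diagram is recoverable.}

The proof is given in Appendix A of the End Matter. A competing system turns out to be generic and of the form $TQT^{-1}$ with $T\in\g$. Varying one of its rates gives a rank-one perturbation, which can be imitated by varying the true rates. Rigidity then forces $T$ to be a permutation. This comparison of tangent spaces follows Connelly's argument for bar frameworks \cite{connelly}. The framework problem with an unknown graph was solved in Ref.~\cite{gortler}.

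We will often use the following \emph{openness principle}, a case of the main theorem of elimination theory \cite{harris}. Let a linear map $\Theta$ depend polynomially on some parameters, and let $\R$ be a cone defined by homogeneous polynomials. Then the condition $\Theta^{-1}(\R)=\{0\}$ is Zariski open in the parameters. If all coefficients are rational and the condition holds at one point, then it holds at every point with algebraically independent coordinates.

\emph{Sparse networks} --- For sparse diagrams, rigidity can be checked locally. Choose a subgraph $G'$ consisting of visible edges, and let $N'(x)$ be the set of neighbors of $x$ in $G'$. A path in $G$ is \emph{light} if at most one of its edges is outside $G'$. Paths of length zero are allowed.

\textbf{Theorem 3.} \emph{Suppose that the following conditions hold for every ordered pair $x\ne y$ in the same cluster.}

\emph{(a) If $x$ and $y$ are adjacent, then for some $z\in N'(y)$, the path $x,y,z$ is the only light path of length at most two from $x$ to $z$.}

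\emph{(b) If $x$ and $y$ are not adjacent, then some $w\in N'(x)$ and $z\in N'(y)$ are joined by no light path of length at most three.}

\emph{Then $G$ is rigid, and hence recoverable.}

The proof is given in Appendix B. We illustrate the criterion with three examples.

1) The site-resolved receptor. Consider a receptor with two conformations and $r\ge8$ binding sites \cite{mwc}, so that $G$ is the cube of dimension $r+1$. Only the number of occupied sites is observed. Divide the sites into two groups of size at least four. Let $G'$ contain the flips of the first group in the first conformation and the flips of the second group in the second conformation. Then (a) holds, because the other path of length two has no edge in $G'$.

For (b), it suffices to find $w$ and $z$ at distance at least four. If $x$ and $y$ differ at exactly two sites, flip two distinct sites at which they agree. Otherwise they differ at four or more sites. If their conformations agree, flip the same site in both. If their conformations differ, let one flip be at a site where they agree; if there is no such site, any flips will do. Hence the occupancy signal identifies the cube and all its rates.

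2) Networks without short cycles. Suppose that $G$ has no cycle shorter than nine and that every microstate has at least two visible edges. Let $G'$ contain all visible edges. Then (a) is clear. If (b) fails, take distinct $w_1,w_2\in N'(x)$ and distinct $z_1,z_2\in N'(y)$, with all four distances at most three. Each $z_l$ is within distance two of $x$, since otherwise the shortest paths from $w_1$ and $w_2$ to $z_l$ avoid $x$ and give a cycle of length at most eight. The shortest paths from $x$ to $z_1$ and $z_2$ then avoid $y$ and give a cycle of length at most six. This is a contradiction, so $G$ is recoverable.

3) Sparse random networks. In Appendix B, we verify (a) and (b) when $Np/\log N\to\infty$ and $p\le N^{-\delta}$, for any fixed $\delta>0$. The remaining range of Theorem 1(i) requires a different argument, which occupies Appendices C and D.

\emph{Nonequilibrium identification} --- For a generic system on a recoverable diagram, the sparsest model of the trajectory has the true cycle affinities and the true entropy production rate
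\begin{equation}
\sum_{(x,y)\in E}\pi_xq_{xy}\log\frac{\pi_xq_{xy}}{\pi_yq_{yx}} .
\end{equation}
This includes the contribution of cycles that never leave a cluster. Moreover, if $G$ contains a cycle, then a generic $Q$ violates detailed balance and differs from its time reversal $Q^*$. The two chains have the same exit rate at each microstate, and these exit rates are pairwise distinct. Hence $Q^*$ is not a relabeling of $Q$. Since $Q^*$ has the same diagram, it is not equivalent to $Q$. The coarse-grained trajectory is therefore irreversible, and no equilibrium system of any size can produce it.

\emph{Conclusions and discussion} --- We have located the edge density at which a typical Markovian system ceases to be identifiable from coarse-grained observations. To leading order, not knowing the topology does not lower this density. Although different kinetic schemes can be equivalent, choosing the scheme with the fewest transitions gives the correct answer for almost all large networks below the threshold.

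Our results concern the exact law of the trajectory. They give neither an efficient algorithm nor a bound on the recording time. Equilibrium systems on diagrams with cycles are not generic and are not covered. Theorem 1 also leaves open the behavior at $p_c$ and the case of clusters of very different orders of magnitude.

\begin{thebibliography}{99}
\bibitem{sakmann} B. Sakmann and E. Neher, eds., \emph{Single-Channel Recording}, 2nd ed. (Plenum, 1995).
\bibitem{skinner} D. J. Skinner and J. Dunkel, Phys. Rev. Lett. \textbf{127}, 198101 (2021).
\bibitem{seifert} U. Seifert, arXiv:2512.07772.
\bibitem{fredkin} D. R. Fredkin and J. A. Rice, J. Appl. Probab. \textbf{23}, 208 (1986).
\bibitem{deng} Y. Deng, S. Peng, M. Qian, and J. Feng, J. Phys. A \textbf{36}, 1195 (2003).
\bibitem{xiang} X. Xiang, J. Zhou, Y. Deng, and X. Yang, Chaos \textbf{34}, 023132 (2024).
\bibitem{wujia} B. Wu and C. Jia, arXiv:2406.19586.
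\bibitem{kienker} P. Kienker, Proc. R. Soc. Lond. B \textbf{236}, 269 (1989).
\bibitem{ito} H. Ito, S.-I. Amari, and K. Kobayashi, IEEE Trans. Inf. Theory \textbf{38}, 324 (1992).
\bibitem{siekmann} I. Siekmann, arXiv:2510.26728.
\bibitem{bruno} W. J. Bruno, J. Yang, and J. E. Pearson, Proc. Natl. Acad. Sci. USA \textbf{102}, 6326 (2005).
\bibitem{flomenbom} O. Flomenbom and R. J. Silbey, Proc. Natl. Acad. Sci. USA \textbf{103}, 10907 (2006).
\bibitem{maier} A. M. Maier, U. Seifert, and J. van der Meer, arXiv:2504.16015.
\bibitem{blasten} E. Bl{\aa}sten, H. Isozaki, M. Lassas, and J. Lu, J. Spectr. Theory \textbf{13}, 1 (2023).
\bibitem{connelly} R. Connelly, Discrete Comput. Geom. \textbf{33}, 549 (2005).
\bibitem{gortler} S. J. Gortler, L. Theran, and D. P. Thurston, Forum Math. Sigma \textbf{7}, e21 (2019).
\bibitem{harris} J. Harris, \emph{Algebraic Geometry: A First Course} (Springer, 1992).
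\bibitem{mwc} J. Monod, J. Wyman, and J.-P. Changeux, J. Mol. Biol. \textbf{12}, 88 (1965).
\bibitem{lang} S. Lang, \emph{Algebra}, rev. 3rd ed. (Springer, 2002), Chap. VIII.
\bibitem{jlr} S. Janson, T. {\L}uczak, and A. Ruci\'nski, \emph{Random Graphs} (Wiley, 2000).
\bibitem{schofield} A. Schofield, Proc. London Math. Soc. \textbf{65}, 46 (1992).
\bibitem{hn} G. Harder and M. S. Narasimhan, Math. Ann. \textbf{212}, 215 (1975).
\end{thebibliography}

\section*{End matter}

\emph{Appendix A: Proofs of Theorems 2 and 1(ii)} --- We write $e_{xy}$ for the matrix units. For a strongly connected directed diagram $H$, let $\V_H$ be the space of matrices supported on its transitions and the diagonal.

We first pass from $\V_H$ to generators. Let $\mathcal O\subseteq\V_H$ be nonempty, Zariski open, and defined over $\QQ$. Suppose that it is invariant under $Q\mapsto DQD^{-1}+c\,\Id$ for invertible diagonal $D$ and scalar $c$. By density, $\mathcal O$ contains a real matrix that is positive on all transitions. By the Perron--Frobenius theorem, one of these maps turns it into a generator. Hence $\mathcal O$ contains every generic generator on $H$. In particular, a generic generator on a rigid diagram satisfies Eq.~\eqref{rigid} for all $(i,j)$.

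\textbf{Lemma 1.} \emph{If $Q$ is a generic generator on $H$ and there are at least two clusters, then $Q,\Pi_1,\cdots,\Pi_n$ generate the full matrix algebra.}

\emph{Proof.} The property is open and invariant as above, so one example in $\V_H$ suffices. Take $Q=D+R$, where $D$ is diagonal with distinct entries and $R$ is small and off-diagonal. The algebra contains $Q_{\rm in}=\sum_i\Pi_iQ\Pi_i$ and $Q_{\rm out}=Q-Q_{\rm in}$. It also contains the rank-one spectral projections $F_x$ of $Q_{\rm in}$, which are analytic in $R$ and equal $e_{xx}$ at $R=0$.

Suppose that a directed path from $x$ to $z$ has exactly one visible transition. If $R$ is supported on this path, then the $(x,z)$ entry of $F_xQ_{\rm out}F_z$ is the product of the entries along the path, divided by nonzero differences of entries of $D$. Thus $F_xQ_{\rm out}F_z$ is not identically zero, and we can choose $R$ making all these matrices nonzero. In the eigenbasis of $Q_{\rm in}$, they are multiples of $e_{xz}$. Any two microstates are joined by a walk with a visible transition, and hence by a concatenation of such paths. Products therefore give all matrix units. $\square$

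We use two standard facts about fields of characteristic zero \cite{lang}. A derivation of a subfield of $\C$ extends to $\C$. A field extension is algebraic if every derivation vanishing on the base field is zero. Derivations act on matrices entrywise, so they preserve $\V_G$ and $\g$.

\emph{Proof of Theorem 2.} Let $Q$ be generic on a rigid diagram, and let $\mathbb K$ be the field generated by its moments. We first show that $\mathbb K$ has transcendence degree $|E|$. By Lemma 1, there are invertible matrices $M_1$ and $M_2$ whose rows and columns, respectively, have the forms $\pi\omega$ and $\omega\one$. Then
\[
M_2^{-1}QM_2=(M_1M_2)^{-1}M_1QM_2
\]
has entries in $\mathbb K$, and so do $M_2^{-1}\Pi_iM_2$ and $M_2^{-1}\one$. Let $\partial$ be a derivation vanishing on $\mathbb K$, and set $X=(\partial M_2)M_2^{-1}$. Differentiating these three expressions gives
\[
\partial Q=[X,Q],\qquad[X,\Pi_i]=0,\qquad X\one=0 .
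\]
Since $\partial Q\in\V_G$, rigidity shows that $X$ is diagonal. Hence $X=0$ and $\partial Q=0$. The rates are therefore algebraic over $\mathbb K$, as required.

Now let $Q'$ be an equivalent system with diagram $H$ and at most $|E|$ transitions. The field generated by its rates contains $\mathbb K$. Thus $Q'$ has exactly $|E|$ rates, and they are algebraically independent. Lemma 1 applies to both systems.

Write $\omega'$ for the word $\omega$ evaluated in the second system. A linear combination of the vectors $\omega\one$ is zero exactly when it is annihilated by all vectors of the form $\pi\omega$. This condition depends only on the moments. As in Refs.~\cite{kienker,ito}, it follows that $\omega\one\mapsto\omega'\one$ defines a linear bijection $T$ that intertwines the two systems. The cluster sizes agree, and after relabeling,
\[
T\in\g,\qquad Q=T^{-1}Q'T,\qquad T\one=\one .
\]

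Set $\mathcal T=\V_G+[\g,Q]$. For every derivation $\partial$ of $\C$, we have
\[
T^{-1}(\partial Q')T=\partial Q+[T^{-1}\partial T,Q]\in\mathcal T .
\]
Let $\partial$ extend the partial derivative with respect to a rate of $Q'$. Taking each rate in turn, we obtain $T^{-1}YT\in\mathcal T$ for all $Y\in\V_H$ with $Y\one=0$. The same is clearly true for $Y=\Id$ and for $Y=[D,Q']$ with $D$ diagonal. These three types span $\V_H$, because $[D,Q']\one=-Q'D\one$ and the range of $Q'$ is complementary to $\one$. Thus $T^{-1}\V_HT\subseteq\mathcal T$.

For $e_{uv}\in\V_H$, write $T^{-1}e_{uv}T=Y+[X,Q]$ with $Y\in\V_G$ and $X\in\g$. The left side has rank one and lies in a single block. By Eq.~\eqref{rigid}, $X$ is diagonal, so $T^{-1}e_{uv}T\in\V_G$. Hence $T^{-1}\V_HT\subseteq\V_G$.

For diagonal $D$, we now have $[T^{-1}DT,Q]=T^{-1}[D,Q']T\in\V_G$, so $T^{-1}DT$ is diagonal. Thus $T$ has one nonzero entry in each row and column. Since $T\one=\one$, it is a permutation matrix. $\square$

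\emph{Proof of Theorem 1(ii).} Let $I$ attain the maximum in Eq.~\eqref{rho}. Consider the real matrices $X\in\g$ that are supported on the clusters in $I$ and satisfy $X\one=0$. They form a space of dimension $(\sum_{i\in I}a_i^2+o(1))N^2$. With high probability, the number of gaps at which $[X,Q]$ can be nonzero is $((1-p)a_I(2-a_I)+o(1))N^2$, which is smaller. Hence some such $X\ne0$ satisfies $[X,Q]\in\V_G$.

This commutator has zero row sums. It is nonzero, since otherwise $X$ would be scalar by Lemma 1. All moments are constant along $e^{tX}Qe^{-tX}$, so $[X,Q]$ lies in the kernel of their Jacobian with respect to the rates on $G$.

For two $N$-state systems, words of length at most $2N$ suffice to test equivalence, because the span of the vectors $(\omega\one,\omega'\one)$ stabilizes by that length. The corresponding moments are rational functions over $\QQ$, so their Jacobian has constant rank near a generic point. The constant rank theorem gives a continuum of equivalent systems. $\square$

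\emph{Appendix B: Sparse networks} --- We first prove Theorem 3. Take $Q=D+R$, where $D$ has distinct diagonal entries $d_x$ and $R$ is the adjacency matrix of $G'$. Let $X\in\g$ have zero diagonal, and suppose that $Y=[X,Q]\in\R_{ij}$. For $x,y$ in one cluster and $z$ in another,
\begin{equation}\label{local}
\begin{split}
Y_{xy}&=(d_y-d_x)X_{xy},\\
Y_{xz}&=\sum_{u\in N'(z)}X_{xu}-\sum_{v\in N'(x)}X_{vz}.
\end{split}
\end{equation}
Thus $X$ vanishes at all gaps, except possibly those inside $A_i$ when $i=j$.

Suppose that $X_{xy}\ne0$ at such a gap. Take $w,z$ from (b), and set $I=N'(w)\cap A_i$ and $J=N'(z)\cap A_i$. By (b), the sets $I\times J$, $I\times\{z\}$, and $\{w\}\times J$ consist of gaps. For $x'\in I$, a nonzero $X_{vz}$ with $v\in N'(x')$ would give a light walk $w,x',v,z$, contrary to (b). Hence $Y_{x'z}=0$ says that the rows of $X|_{I\times J}$ sum to zero. In the same way, its columns sum to zero.

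Since $Y|_{I\times J}$ has rank one, we can write $X_{x'y'}=\xi_{x'}\eta_{y'}/(d_{y'}-d_{x'})$ on $I\times J$. The Cauchy matrix $1/(d_{y'}-d_{x'})$ on the supports of $\xi$ and $\eta$ then has nonzero left and right kernels. This is impossible, because a Cauchy matrix has full rank.

Thus $X$ is supported on hidden edges. For such an edge $(x,y)$, condition (a) and Eq.~\eqref{local} give a gap $(x,z)$ with $Y_{xz}=X_{xy}$. Applied to $(y,x)$, they give a gap $(w,y)$ with $Y_{wy}=-X_{xy}$. These gaps lie in different blocks, so one of the two entries is zero. Hence $X=0$, which proves Theorem 3.

We next prove Theorem 1(i) for $p\le N^{-\delta}$. The graph $G$ is connected with high probability \cite{jlr}. Form $G'$ by thinning its visible edges to density $\min(p,(\log N)^2/N)$. With high probability, all degrees in $G'$ lie between $\log N$ and $2(\log N)^2$, and no set of at most 20 vertices spans more edges of $G'$ than vertices. These statements follow from the Chernoff bound and the first moment bound. Hence any two vertices are joined by at most two paths in $G'$ of length at most five.

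Given $G'$, the other edges of $G$ are independent and have probabilities at most $N^{-\delta}$. Only $O((\log N)^8)$ vertices are within distance four of $x$ or $y$ in $G'$. By a union bound, with high probability these vertices span at most $\lceil3/\delta\rceil$ other edges, for all $x,y$. Thus only $O(1)$ light paths of length at most five join $x$ to $y$. Choose $w\in N'(x)$ and $z\in N'(y)$ lying on none of them.

A path violating (a) avoids $y$, so it extends to a light path from $x$ to $y$ through $z$. This contradicts the choice of $z$. A path violating (b) cannot contain both $x$ and $y$, since they are not adjacent. Suppose that it avoids $y$; the other case is symmetric. Cut it at $x$ if it contains $x$, and otherwise prepend $x$. Appending $y$ gives the same contradiction. Hence Theorem 3 applies.

\emph{Appendix C: An expansion inequality} --- The threshold $\rho$ enters through a lemma on one generic matrix. Let $B=B_1\cup\cdots\cup B_n$, where $B_i\subseteq A_i$, $K_i=|B_i|$, and $K=|B|$. We assume that
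\begin{equation}\label{sizes}
|K_i-a_i\kappa|\le2
\end{equation}
for a large integer $\kappa$, so that $K\le2\kappa$. Let $P'$ be a $B\times B$ matrix with algebraically independent entries.

Vectors in $\C^B$ are rows, with unit vectors $e_u$. A subspace is \emph{graded} if it has the form $L=\bigoplus_iL_i$ with $L_i\subseteq\C^{B_i}$. For such a subspace, we set
\[
\ell_i=\dim L_i,\qquad W_i=L+L_iP'.
\]
We write $W|_\Gamma$ for the projection of $W$ onto the coordinates in $\Gamma$, and $W/Z$ for the image of $W$ in $\C^B/Z$.

Fix indices $i_0,j_0,i_1$, an element $z\in B\setminus B_{j_0}$, and a vector $b_\Gamma\in\C^{B_{j_0}}$ for each $\Gamma\subseteq B$. Let $Z_{i,\Gamma}$ be spanned by the $e_u$ with $u\notin\Gamma$, together with $b_\Gamma$ if $i=i_0$ and with $e_z$ if $i=i_1$. Each $u\in B$ has a \emph{clean index} $i$, meaning that all vectors in $Z_{i,\Gamma}$ vanish at $u$ whenever $u\in\Gamma$. Indeed, we can take any $i\ne i_1$ if $u=z$, and any $i\ne i_0$ otherwise.

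\textbf{Lemma 2.} \emph{Fix $\theta_0\in(\rho,1)$ and set $\gamma=\theta_0a_{\min}/2$. Let $\Gamma$ contain each element of $B$ independently with probability $\theta\ge\theta_0$. If $\kappa$ is large enough, depending only on $\theta_0$ and the $a_i$, then every graded $L\ne0$ satisfies}
\begin{equation}\label{expand}
\sum_ia_i\,\mathbb E\big[\dim(W_i/Z_{i,\Gamma})-\ell_i\big]\ge\gamma .
\end{equation}

\emph{Proof.} Here $o(1)$ refers to $\kappa\to\infty$. The dimension counts are in the spirit of Ref.~\cite{schofield}, and the choice of a canonical extremal subspace follows Ref.~\cite{hn}.

\emph{Step 1: A bound for whole blocks.} Take a second matrix $P''$ so that the entries of $P'$ and $P''$ are jointly algebraically independent. For a set $\Omega$ of index pairs, put $\|\Omega\|=\sum_{(i,j)\in\Omega}K_iK_j$. Let $h(\Omega)$ be the dimension of the space of block-diagonal $X=\bigoplus_iX_i$ such that $XP'-P''X$ vanishes outside the blocks in $\Omega$. We claim that
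\begin{equation}\label{hom}
h(\Omega)\le\hat\rho\,\|\Omega\|,
\end{equation}
where $\hat\rho=\rho+o(1)$ is given by Eq.~\eqref{rho} with $K_i/K$ in place of $a_i$.

By transposition, $h(\Omega)=h(\Omega^T)$. Considering the intersection and sum of the two solution spaces gives
\[
2h(\Omega)\le h(\Omega\cap\Omega^T)+h(\Omega\cup\Omega^T).
\]
We may therefore assume that $\Omega$ is symmetric. Write $i\sim j$ if $(i,j)\notin\Omega$, and set $\nu_i=\sum_{j\sim i}K_j$. If $i\sim j$, then $X_iP'_{ij}=P''_{ij}X_j$, and hence
\[
X_iP'_{ij}P'_{ji}=P''_{ij}P''_{ji}X_i .
\]
When $K_j\ge K_i$, the matrices $P'_{ij}P'_{ji}$ and $P''_{ij}P''_{ji}$ have no common eigenvalue, as one sees by specializing to $P''=0$. In that case $X_i=0$.

Let $I_0$ be the set of indices $i$ such that $K_j<K_i$ for all $j\sim i$. For $i\in I_0$ and $j\sim i$, we have $X_j=0$, so $X_iP'_{ij}=0$ and $P''_{ji}X_i=0$. Therefore
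\[
h(\Omega)\le\sum_{i\in I_0}\max(K_i-\nu_i,0)^2 .
\]
Let $I=\{i\in I_0:\nu_i\le(1-\hat\rho)K_i\}$ and $K_I=\sum_{i\in I}K_i$. A term with $i\in I_0\setminus I$ is at most $\hat\rho K_i^2$, which we charge to the block $(i,i)\in\Omega$. The terms with $i\in I$ sum to at most
\[
\sum_{i\in I}(K_i^2-2\hat\rho K_i\nu_i)
\le\hat\rho\Big[K_I(2K-K_I)-2\sum_{i\in I}K_i\nu_i\Big].
\]
The bracket is at most the total size of the blocks in $\Omega$ having an index in $I$. This proves Eq.~\eqref{hom}.

\emph{Step 2: Large subspaces.} Fix $\rho<\theta_1<\theta_0$, and define $\epsilon$ by $3\epsilon=\min\{(\theta_1-\rho)a_{\min}^2,1-a_{\max}\}$. We claim that all graded $L$ satisfy
\begin{equation}\label{Phi}
\Phi(L)=\sum_ia_i\big[\mathbb E\dim W_i|_\Gamma-(1+\epsilon)\ell_i\big]\ge0 .
\end{equation}
The function $\Phi$ takes finitely many values. The dimension formula for sums and intersections gives
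\[
\Phi(L+L')+\Phi(L\cap L')\le\Phi(L)+\Phi(L').
\]
Hence the sum of two minimizers is a minimizer, and there is a unique largest one. It suffices to prove Eq.~\eqref{Phi} for this $L$.

Let $\sigma$ be a permutation matrix preserving each $B_j$. By algebraic independence, some automorphism $\tau$ of $\C$ satisfies $\tau(P')=\sigma P'\sigma^{-1}$. The map $v\mapsto\tau(v)\sigma$ commutes with multiplication by $P'$ and preserves $\Phi$. It therefore fixes $L$ and every $W_i$. Consequently, $\dim W_i|_\Gamma$ depends only on the numbers $|\Gamma\cap B_j|$.

Fix a set $\Gamma_0$ with $g_j=\lceil\theta_1K_j\rceil$ elements in each $B_j$, and put $r_i=\dim W_i|_{\Gamma_0}$. By the law of large numbers,
\begin{equation}\label{lln}
\mathbb E\dim W_i|_\Gamma\ge(1-o(1))r_i .
\end{equation}
View the coordinates as linear functions on $W_i$. Let $J_i$ consist of those $j$ for which some coordinate in $\Gamma_0\cap B_j$ occurs in a linear relation among the coordinates in $\Gamma_0$. Put $B^i=\bigcup_{j\in J_i}B_j$. A coordinate occurring in such a relation is spanned by the other coordinates in $\Gamma_0\cap B^i$. Exchanging it with any element of $B_j\setminus\Gamma_0$ shows, by symmetry, that this element is spanned by them too. The coordinates in $\Gamma_0\setminus B^i$ occur in no relation. Thus
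\[
r_i=\dim W_i|_{B^i}+\sum_{j\notin J_i}g_j .
\]

Set $\Omega=\{(i,j):j\notin J_i\}$. Consider the matrices $X$ whose rows indexed by $B_i$ lie in $L_i$, for every $i$. The corresponding rows of $XP'-P''X$ lie in $W_i$. Counting the conditions for these rows to vanish on $B^i$, we obtain
\[
h(\Omega)\ge\sum_iK_i\big(\ell_i-\dim W_i|_{B^i}\big).
\]
Together with Eq.~\eqref{hom}, this yields
\[
\sum_iK_ir_i\ge\sum_iK_i\ell_i+(\theta_1-\hat\rho)\|\Omega\| .
\]
If $\Omega\ne\emptyset$, then $\|\Omega\|\ge(a_{\min}^2-o(1))K^2$, while $\sum_iK_i\ell_i\le K^2$. If $\Omega=\emptyset$, then $r_i\ge\dim L$ for all $i$, while $\sum_iK_i\ell_i\le(a_{\max}+o(1))K\dim L$. In both cases,
\[
\sum_iK_ir_i\ge(1+3\epsilon-o(1))\sum_iK_i\ell_i .
\]
Equations \eqref{sizes} and \eqref{lln} now give Eq.~\eqref{Phi}.

Since $\dim(W_i/Z_{i,\Gamma})\ge\dim W_i|_\Gamma-2$, the left side of Eq.~\eqref{expand} is at least $\epsilon a_{\min}\dim L-2$. This proves the lemma when $\dim L\ge d_0=3/(\epsilon a_{\min})$.

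\emph{Step 3: Small subspaces.} Suppose that $0<\dim L<d_0$. Put $W=L+LP'$ and start with $U=\{z\}$. As long as some vector in $W$ has between $1$ and $\sqrt K$ nonzero coordinates outside $U$, add these coordinates to $U$. Each step increases $\dim(W\cap\C^U)$, so the process stops with $|U|=O(\sqrt K)$.

Every nonzero vector in $W|_{U^c}$ now has more than $\sqrt K$ nonzero coordinates. We can therefore choose successively $\lfloor\sqrt K/(2d_0)\rfloor$ disjoint sets of at most $2d_0$ coordinates, on each of which this space projects injectively. With probability $1-o(1)$, the set $\Gamma$ contains one of them. In that case,
\begin{equation}\label{outside}
\dim(W_i/Z_{i,\Gamma})\ge\dim W_i|_{U^c}-\delta_{i,i_0}.
\end{equation}

First suppose that $s=\dim L|_{U^c}\ge1$. Define
\[
L_i^0=\{v\in L_i:(vP')|_{U^c}\in L|_{U^c}\},\qquad t_i=\dim L_i^0 .
\]
Then $\dim W_i|_{U^c}=s+\ell_i-t_i$. The space $L$ has a basis in which $s$ vectors are each supported in one $B_j$, and the others are supported in $U$. Hence $L$ and $L_i^0$ are defined over a field of transcendence degree at most $(sa_{\max}+o(1))K$. Over this field, the entries of $P'$ satisfy $t_i(K-|U|-s)$ independent linear equations. These entries are algebraically independent over $\QQ$, so $t_i\le sa_{\max}+o(1)<s$. Thus $\dim W_i|_{U^c}\ge\ell_i+1$ for every $i$. By Eq.~\eqref{outside}, the left side of Eq.~\eqref{expand} is at least $1-a_{i_0}-o(1)\ge\gamma$.

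Finally, suppose that $L\subseteq\C^U$. With probability $1-o(1)$, the set $\Gamma\setminus(U\cup B_{j_0})$ has at least $|U|$ elements. Projection onto this set annihilates $L$ and $Z_{i,\Gamma}$. It is injective on $L_iP'$, because all minors of $P'$ are nonzero. Hence
\[
\dim(W_i/Z_{i,\Gamma})\ge\ell_i+\dim(L/Z_{i,\Gamma}).
\]
Choose a coordinate $u$ that does not vanish on $L$. For a clean index of $u$, the last term is at least one whenever $u\in\Gamma$. The left side of Eq.~\eqref{expand} is therefore at least $\theta_0a_{\min}-o(1)\ge\gamma$. $\square$

\emph{Appendix D: Dense networks} --- We now complete the proof of Theorem 1(i). Choose $\theta_0\in(\rho,1)$ with $1-p\ge\theta_0$ for large $N$. Fix $\kappa$ as in Lemma 2, and set $\delta=1/(100\kappa)$. By Appendix B, we may assume that $p\ge N^{-\delta}$, so that $p^{2\kappa}\ge N^{-1/50}$. From now on, all asymptotic notation refers to $N\to\infty$.

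Divide each cluster as evenly as possible among $\lfloor N^{3/4}\rfloor$ fixed \emph{cells} $C_\alpha$. Put $k=N^{1/4}$ and $m=\lceil N^{1/8}\rceil$. With high probability, $G$ has the following properties.

(P1) Each cell is partitioned into cliques satisfying Eq.~\eqref{sizes}. The partition is chosen using only edges inside the cell.

(P2) Let $B$ be one of these cliques and $C_\alpha$ a different cell. For each $\Gamma\subseteq B$, the number of $x\in C_\alpha\cap A_i$ whose set of nonneighbors in $B$ equals $\Gamma$ is $(a_i(1-p)^{|\Gamma|}p^{|B|-|\Gamma|}+o(1))k$.

(P3) For any $u\ne v$, each $C_\alpha\cap A_i$ contains at least $N^{1/5}$ vertices that are adjacent to $u$ and form a gap with $v$.

(P4) Given any $m'=\lfloor m/(2\kappa)\rfloor$ disjoint sets of at most $2\kappa$ vertices, all but at most $2m$ vertices are adjacent to every member of at least one of the sets.

For (P1), start with $\lfloor k/\kappa\rfloor$ empty cliques. Add each cluster in batches of this size, with one smaller final batch, placing at most one vertex of a batch in each clique. Each step needs a matching in a bipartite graph whose edges are independent and have probability at least $N^{-1/50}$. By Hall's theorem and a union bound, this fails with probability smaller than any power of $1/N$ \cite{jlr}. Properties (P2) and (P3) follow from the Chernoff bound. Property (P4) fails with probability at most $N^{O(m)}\exp(-p^{2\kappa}m'm)=o(1)$.

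Fix such a graph and a pair $(i_0,j_0)$. Let $P_\alpha$ be a matrix supported on the edges and the diagonal of $C_\alpha$. Choose all these entries, over all cells, to be algebraically independent.

\textbf{Lemma 3.} \emph{Let $\alpha\ne\beta$, $y\in C_\alpha\cap A_{i_1}$, and $z\in C_\beta\setminus A_{j_0}$. Let $X$ be a $C_\alpha\times C_\beta$ matrix supported on pairs in the same cluster. Suppose that $XP_\beta-P_\alpha X$ satisfies those equations of $\R_{i_0j_0}$ on $C_\alpha\times C_\beta$ that involve neither row $y$ nor a position in $A_{i_1}\times\{z\}$. Then $X=0$.}

\emph{Proof.} By openness, we may set to zero the entries of $P_\beta$ between different cliques. We can then treat the columns of each clique $B$ separately. Write $P=P_\alpha$, let $P'$ be the block of $P_\beta$ on $B$, and let $X_x\in\C^B$ be row $x$ of $X$. If $z\notin B$, replace $z$ by any element of $B\setminus A_{j_0}$, which only weakens the hypothesis.

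Let $\Gamma_x$ be the set of nonneighbors of $x$ in $B$. Among the rows $x\in A_{i_0}\setminus\{y\}$ with $\Gamma_x=\Gamma$, the restrictions of $XP'-PX$ to $\Gamma\cap B_{j_0}$ are multiples of one vector $b_\Gamma$. Thus for $x\in C_\alpha\cap A_i$ with $x\ne y$,
\begin{equation}\label{row}
X_xP'-\sum_wP_{xw}X_w\in Z_x,\qquad Z_x=Z_{i,\Gamma_x}.
\end{equation}
We will show that a nonzero solution imposes more equations on $P$ than it has parameters.

Choose a graded subspace $L$ minimizing
\[
\#\{x:X_x\notin L\}+m\dim L .
\]
Comparison with $\C^B$ shows that at most $2\kappa m$ rows lie outside $L$.

Suppose that $L=0$ but some entry $X_{wu}$ is nonzero. The entries of $X$ and $P'$ generate a field of transcendence degree $O(m)$. Let $i$ be a clean index of $u$. By (P3), at least $N^{1/5}-1$ vertices $x\ne y$ in $C_\alpha\cap A_i$ are adjacent to $w$ but not to $u$. For each of them, coordinate $u$ of Eq.~\eqref{row} is a nontrivial affine equation over this field for row $x$ of $P$. Since $m=o(N^{1/5})$, this contradicts the algebraic independence of the entries of $P$.

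Suppose next that $L\ne0$. By minimality, the rows in $L$ still span $L$ after fewer than $m$ of them are removed. Hence they contain $m'$ disjoint bases of $L$. Let $L^x$ be the span of the rows $X_w$ with $w$ equal or adjacent to $x$. Call $x$ \emph{good} if
\[
x\ne y,\qquad X_x\in L,\qquad L\subseteq L^x .
\]
By (P4), all but $O(m)$ rows are good.

Let $\mathbb F$ be the field generated by the entries of $P'$, the vectors $b_\Gamma$, bases of the $L_i$, and the rows of $X$ that are not good. Its transcendence degree is $O(m)$. For good $x\in A_i$, the space $L^x$ is spanned by $L$ and some rows that are not good, so it is defined over $\mathbb F$. By Eq.~\eqref{row}, $X_x$ lies in the space $\{v\in L_i:vP'\in L^x+Z_x\}$. This space is also defined over $\mathbb F$, and its dimension is
\[
s_x=\ell_i-\dim\big((L^x+L_iP')/Z_x\big)+f_x,
\]
where $f_x=\dim(L^x/Z_x)$. Hence $\mathbb F(X)$ has transcendence degree at most $O(m)+\sum_{x\text{ good}}s_x$.

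On the other hand, Eq.~\eqref{row} imposes $f_x$ independent affine equations over $\mathbb F(X)$ on row $x$ of $P$. Different rows involve different entries of $P$. Algebraic independence therefore requires
\[
\sum_{x\text{ good}}(f_x-s_x)\le O(m).
\]
Since $L\subseteq L^x$, we have $f_x-s_x\ge\dim(W_i/Z_x)-\ell_i$. By (P2) and Lemma 2, the sum is at least $(\gamma-o(1))k$. This contradicts $m=o(k)$. $\square$

It remains to control the entries of $X$ inside cells. For each cell $C_\alpha$, assign to every ordered pair $x\ne y$ in $C_\alpha$ its own cell $C_\beta$ with $\beta\ne\alpha$. This is possible because there are only $O(N^{1/2})$ pairs. By (P3), some $z\in C_\beta\setminus A_{j_0}$ is adjacent to $y$ but not to $x$. Set $R_{\alpha\beta}=e_{yz}$, let all unassigned blocks of $R$ be zero, and define
\[
Q_t=\bigoplus_\alpha P_\alpha+tR\in\V_G .
\]

For $t\ne0$, every $X\in\g$ with zero diagonal can be written as $X=X^0+tX^1$, where $X^0$ is supported inside cells and $X^1$ between cells. For $\alpha\ne\beta$, we have
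\begin{equation}\label{limit}
\begin{split}
t^{-1}[X,Q_t]_{\alpha\beta}={}&X^1_{\alpha\beta}P_\beta-P_\alpha X^1_{\alpha\beta}+t[X^1,R]_{\alpha\beta}\\
&+X^0_{\alpha\alpha}R_{\alpha\beta}-R_{\alpha\beta}X^0_{\beta\beta}.
\end{split}
\end{equation}
The right side is linear in $(X^0,X^1)$ and polynomial in $t$. Suppose that at $t=0$ it satisfies the equations of $\R_{i_0j_0}$ on every $C_\alpha\times C_\beta$ with $\alpha\ne\beta$.

If $R_{\alpha\beta}=e_{yz}$ and $y\in A_{i_1}$, then the second line of Eq.~\eqref{limit} is supported on $A_{i_1}\times\{z\}$ and row $y$. If $R_{\alpha\beta}=0$, that line vanishes. In both cases Lemma 3 gives $X^1_{\alpha\beta}=0$. For an assigned pair $(x,y)$, the $(x,z)$ entry of the right side is then $X^0_{xy}$. This position is a gap outside $A_{i_0}\times A_{j_0}$, so $X^0_{xy}=0$. Hence $X^0=X^1=0$.

By openness, the same implication holds for some $t\ne0$. Then $Q_t$ satisfies Eq.~\eqref{rigid} for $(i_0,j_0)$. Since this pair was arbitrary, $G$ is rigid. By Theorem 2 it is recoverable, which completes the proof of Theorem 1. $\square$

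\end{document}
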